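# Tight bounds on the savings of T-row and multi-bay facility layouts

Claude

*Autonomous unpublished manuscript*

We ask how much transport cost can be saved by letting the path of a row layout branch. In the T-Row Facility Layout Problem (TRFLP) and the Multi-Bay Facility Layout Problem (MBFLP), one-dimensional departments are placed along paths which meet in junctions. Computations show that both problems can have much smaller optimal values than the Single-Row Facility Layout Problem (SRFLP), but they set no limit on the difference.

In this work we determine the worst-case ratios of the optimal values. For the SRFLP and the TRFLP with path width $w>0$ and department lengths at most $\ell_{\max}$, the ratio is $\max\{5/3,\ \ell_{\max}/(2w)\}$. So a T saves at most 40 % if $w\ge 0.3\,\ell_{\max}$. For the MBFLP with $k$ and with $m=qk+b$ rows, $2\le k<m$, $0\le b<k$, the ratio is $q+b(q+1)/m$ for every common path width. For the SRFLP and any tree-shaped path network with $m$ unbounded arms, in which no department covers a junction, it is $\lceil m^2/2\rceil/m$, whatever the shape of the tree. The last two ratios and the constant $5/3$ are approached by instances with equal lengths. For the best tree networks with $k$ and with $m$ arms we obtain the exact ratio if $k=2$, $k\mid m$ or $m\le 2k$, and otherwise we determine it up to a factor of $12/11$.

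**Key words.** Facilities planning and design; Row Layout Problem; Worst-case analysis

## 1 Introduction

An instance of a row layout problem consists of departments $[n]:=\{1,\dots,n\}$ with lengths $\ell_i>0$ and weights $w_{ij}=w_{ji}\ge0$, not all zero. A layout places the departments without overlap. Its objective value is $\sum_{i<j}w_{ij}d_{ij}$, where $d_{ij}$ is the center-to-center distance along the paths. We write $r_i$ for the row of $i$ and $p_i$ for the position of its center. Departments in a common row have distance $|p_i-p_j|$.

In the SRFLP there is only one row. In the TRFLP [4], row 1 is a line and row 2 is a half-line, which starts opposite a point $p_M$ of row 1 across a path of width $w^T\ge0$. Thus $p_j\ge\ell_j/2$ in row 2, and

$$d_{ij}=|p_i-p_M|+p_j+w^T,\qquad r_i=1,\ r_j=2. \tag{1}$$

In the MBFLP [12] the rows are $m$ parallel half-lines which are connected at their left border. Here $p_i\ge \ell_i/2$ for all $i$, and with a path width $w^B\ge0$,

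$$d_{ij}=p_i+p_j+|r_i-r_j|\,w^B,\qquad r_i\ne r_j. \tag{2}$$

We denote the three optimal values by $v^{SR}$, $v^T$ and $v^B_m$.

A single-row layout is feasible for the other two problems, so $v^T\le v^{SR}$ and $v^B_m\le v^{SR}$. Dahlbeck [4] reports that a T with $w^T=0$ saves between 18.8 % and 23.4 % on benchmark instances, and he finds savings of up to 40.8 % on instances with star-like weights. A planner has to weigh such savings against the cost of building a junction. This leads to our question: *how much can a junction, or a further row, save at most?*

**Example 1.** *Let $n=4$, $\ell_1=\ell_2=\ell_3=\ell$ and $\ell_4=2$, with non-zero weights $w_{14}=w_{24}=w_{34}=1$ and $w^B=1$.*

*a) In a single row, two long departments lie on the same side of 4, and $v^{SR}=\frac52\ell+3$.*

*b) With three bays, we place $i$ in row $i$, $i\in[3]$, and insert 4 at the border of row 2. Hence $v_3^B\le\frac32\ell+5$.*

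*For large $\ell$ the saving comes arbitrarily close to 40 %.*

We will see that three bays never save more. The general answer is given by the following numbers. For $2\le k<m$ and $m=qk+b$ with $0\le b<k$, let

$$\rho(m,k):=\frac1m\min\Big\{\sum_{j=1}^k g_j^2:\ g\in\mathbb Z_{\ge0}^k,\ \sum_{j=1}^kg_j=m\Big\}=q+\frac{b(q+1)}{m}. \tag{3}$$

The minimum is attained with $b$ entries $q+1$ and $k-b$ entries $q$. In particular, $\rho(m,2)=\lceil m^2/2\rceil/m$. Table 1 lists the first values.

| | $m=3$ | $m=4$ | $m=5$ | $m=6$ |
|---|---|---|---|---|
| $k=2$ | 5/3 (40 %) | 2 (50 %) | 13/5 (61.5 %) | 3 (66.7 %) |
| $k=3$ | | 3/2 (33.3 %) | 9/5 (44.4 %) | 2 (50 %) |
| $k=4$ | | | 7/5 (28.6 %) | 5/3 (40 %) |
| $k=5$ | | | | 4/3 (25 %) |

Table 1: The ratio $\rho(m,k)$ and the corresponding saving $1-1/\rho(m,k)$ when $k$ rows are replaced by $m$ rows. The line $k=2$ also gives the comparison with the SRFLP.

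### 1.1 Literature Review

Exact methods for the SRFLP rely on betweenness variables [1] or on semidefinite programming [11], and the latter gives strong lower bounds for up to 100 departments. With equal lengths the SRFLP is the weighted minimum linear arrangement problem, which has an $O(\sqrt{\log n}\log\log n)$-approximation in randomized polynomial time [3, 8].

The MBFLP is studied by Meller [12], and exact methods are given in [4, 6, 9]. The TRFLP is introduced in [4]. That paper compares the three problems computationally, shows $v^T\le v_3^B$ for $w^T\le w^B$, and discusses when the optimal values coincide. It proposes X-shaped layouts and four or five bays for further study. We are not aware of a published bound on the ratios of these optimal values. Dahlbeck, Fischer and Hungerländer [5] relate the SRFLP to the multi-row problem, where only horizontal distances count and no junction occurs. For equal lengths they show that $m$ such rows reduce the optimal value by a factor of at least $m$.

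The closest earlier result comes from graph theory. Ando, Kaneko and Gervacio [2] prove that a tree with $m$ leaves has bandwidth at most $\lceil m/2\rceil$. For departments of unit length on the vertices of a tree, this yields the factor $\lceil m/2\rceil$, which is 2 for a T. The case $k=2$ of our Proposition 3 is a continuous version of their theorem. We also use two known tools. Ordering jobs by independent random $\alpha$-points is a technique from scheduling [10], and the parity argument in Proposition 5 is the usual one for $T$-joins [7].

### 1.2 Our Contribution

In Section 2 we introduce layouts in tree networks. We show how a network can be folded onto another one without any loss caused by unequal department lengths, and we construct worst-case instances with equal lengths.

In Section 3 we prove that the worst-case ratio between a single row and any fixed tree network with $m$ arms is $\rho(m,2)$. For odd $m$ this is smaller than $\lceil m/2\rceil$. We also compare the best networks with $k$ and with $m$ arms. The ratio is $\rho(m,k)$ if $k=2$, $k\mid m$ or $m\le2k$. In the remaining cases we leave a gap of a factor of at most $12/11$.

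In Sections 4 and 5 we determine the exact ratios for the TRFLP and the MBFLP, for all path widths and all $2\le k<m$. As a consequence, lower bounds and approximation algorithms for the SRFLP carry over to both problems with these factors.

## 2 Layouts in Tree Networks

A *network* $\mathcal N$ is a metric tree which consists of finitely many line segments and $m\ge2$ half-lines and has no point of degree one. Points of degree at least three are *junctions*. For $m\ge3$ the junctions cut $\mathcal N$ into *edges*, and the $m$ unbounded edges are its *arms*. A line counts as a network with two arms. From every point there start exactly $m$ half-lines, and together they cover $\mathcal N$. We write $[x,y]$ for the path between two points and $\lambda$ for the length measure.

A *layout* in $\mathcal N$ assigns to each department $i$ a path $I_i$ of length $\ell_i$. The interiors of these paths must be pairwise disjoint and must contain no junction. Let $v(\mathcal N)$ be the infimum of the objective values of such layouts, and let $v_m$ be the infimum of $v(\mathcal N)$ over all networks with $m$ arms.

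Clearly $v_2=v^{SR}$. Further, $v_{m+1}\le v_m$, since an unused arm can be attached outside the departments. By (2), a multi-bay layout is a layout in a comb-shaped network, so $v_m\le v_m^B$. In a T-row layout a department may cover the junction, so we treat that problem separately in Section 4.

### 2.1 Foldings

A *folding* is a continuous map $f\colon\mathcal N\to\mathcal N'$ between networks such that $\mathcal N$ can be cut into finitely many segments and half-lines, each of which is mapped isometrically. The *load* of a point $p\in\mathcal N$ is

$$L_f(p):=|f^{-1}(f(p))|.$$

Given a layout in $\mathcal N$ and a folding $f$, we build the *folded layout* as follows. Choose $u_i\in I_i$ uniformly and independently, and set $y_i:=f(u_i)$. Almost surely these points are distinct and none of them is a junction. Replace each $y_i$ by a path of length $\ell_i$, and then contract all bounded unoccupied pieces. The result is a layout in a network with as many arms as $\mathcal N'$. Its distances are

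$$d'_{ij}=\frac{\ell_i+\ell_j}{2}+\sum_{h\ne i,j:\ y_h\in[y_i,y_j]}\ell_h. \tag{4}$$

If $\mathcal N'$ is a line, we simply sort the departments by $y_i$. We also allow one department of length zero. It is a point, possibly a junction, whose image is only marked.

The random choice matters. If we used the centers, a long department from one arm would always separate the same two short neighbors from another arm.

**Proposition 1.** *Let a layout in $\mathcal N$ be given. Let $f$ be drawn at random from finitely many foldings of $\mathcal N$, possibly with different targets and independently of the points $u_i$. If $\mathbb E\,L_f(p)\le\gamma$ for all but finitely many $p$, then $\mathbb E\,d'_{ij}\le\gamma\, d_{ij}$ for all $i\neq j$.*

*Proof.* Fix $f$, $u_i$ and $u_j$, and let $P:=[u_i,u_j]$ and $S:=f^{-1}(f(P))$. Since $f$ is piecewise isometric,

$$\lambda(S)=\int_{f(P)}|f^{-1}(y)|\,dy\le\int_{f(P)}|f^{-1}(y)|\cdot|f^{-1}(y)\cap P|\,dy=\int_PL_f(p)\,dp.$$

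The set $f(P)$ is connected, so it contains $[y_i,y_j]$. Hence the expected contribution of $h\ne i,j$ to (4) is at most $\lambda(I_h\cap S)$. The set $S$ also contains $P\cap I_i$ and $P\cap I_j$, and different departments overlap only in null sets. So the expected value of the sum in (4) is at most

$$\int_PL_f(p)\,dp-\lambda(P\cap I_i)-\lambda(P\cap I_j).$$

Averaging over $f$ bounds the integral by $\gamma\lambda(P)$.

No department has a junction in its interior. Therefore $P$ leaves $I_i$ and enters $I_j$ through end points which do not depend on $u_i$ and $u_j$. It follows that $\mathbb E\,\lambda(P\cap I_i)=\ell_i/2$, $\mathbb E\,\lambda(P\cap I_j)=\ell_j/2$ and $\mathbb E\,\lambda(P)=d_{ij}$. The two half lengths cancel the first term of (4). □

As the weights are non-negative, some folded layout then has at most $\gamma$ times the objective value of the given layout.

### 2.2 Worst-case instances

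The instance $\mathcal I(m,N)$ has a department $0$ and departments $(a,t)$, $a\in[m]$, $t\in[N]$, all of length one. We write $(a,0):=0$. The weight between $(a,t-1)$ and $(a,t)$ is $N+1-t$, and all other weights are zero. So the instance consists of $m$ *chains* which start at $0$.

**Proposition 2.** *Let $2\le k<m$. The instance $\mathcal I(m,N)$ satisfies*

$$v_k\ge\rho(m,k)\,\frac{mN^2}{2}. \tag{5}$$

*For every fixed network $\mathcal N$ with $m$ arms and every fixed $w^B$, both $v(\mathcal N)$ and $v^B_m$ are at most $mN^2/2+O(N)$ as $N\to\infty$.*

*Proof.* For the upper bound, place chain $a$ without spaces at the start of arm or row $a$, and insert $0$ in front of the first chain. The first link of each chain has bounded length and weight $N$. All other links have length one. This gives $mN^2/2+O(N)$.

Now consider any layout in a network with $k$ arms. Assign each department other than $0$ to one of the $k$ half-lines from the center of $0$ which contains its center. A pair of departments is *aligned* if they belong to different chains and are assigned to the same half-line.

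Select one department from each chain. If $g_j$ of them are assigned to half-line $j$, then by (3) the number of aligned pairs among them is

$$\sum_{j=1}^k\binom{g_j}{2}\ge\tau:=\frac{m\rho(m,k)-m}{2}.$$

There are $N^m$ selections, and each pair from different chains occurs in $N^{m-2}$ of them. So there are at least $\tau N^2$ aligned pairs.

Let $\Lambda_{a,t}$ be the length of the walk through the centers of $0,(a,1),\dots,(a,t)$ in this order. By the choice of the weights, the objective value equals $\sum_{a,t}\Lambda_{a,t}$. Let $n_{a,t}$ be the number of departments of other chains whose centers lie on the path from $0$ to $(a,t)$. The walk visits all these centers. Any two centers have distance at least one, so $\Lambda_{a,t}\ge t+n_{a,t}$.

In an aligned pair, one department lies between $0$ and the other, so $\sum_{a,t}n_{a,t}\ge\tau N^2$. Hence the objective value is at least $mN^2/2+\tau N^2$, which proves (5). □

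## 3 Networks with Fewer Arms

By Proposition 1 it suffices to find foldings of small expected load. We start with the case in which the arms can be divided evenly.

**Proposition 3.** *Let $g\ge1$ and $k\ge2$. Every network with $gk$ arms has a folding onto a network with $k$ arms such that all but finitely many points have at most $g$ preimages.*

*Proof.* For $g=1$ take the identity, so let $g\ge2$. We fold a part of the network onto one new half-line $R$ in such a way that exactly $g$ arms are used up. Then we apply induction on $k$.

*Choice of the part.* Root the network at a junction. Choose a junction $z$ which has at least $g$ arms below it, while no junction below $z$ has this property. Every subtree hanging from $z$ by one edge contains at most $g-1$ arms. We collect such subtrees one by one until they contain at least $g$ arms. Their union $Q$ has between $g$ and $2g-2$ arms.

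The *depth* of a point of $Q$ is its distance from $z$. A *branch at depth $x$* is a component of the set of points of depth greater than $x$.

*Turning branches back.* We let $x$ increase from zero and *turn back* some branches. A branch is *active* if it is not contained in a branch which has been turned back. Let $g+e$ be the number of arms in the active branches. Initially $0\le e\le g-2$. At depth zero and at the depth of each junction we apply the following rule as often as possible:

> If an active branch has at most $e$ arms, turn it back and decrease $e$ by its number of arms.

Thus $e$ remains non-negative, and between these depths every active branch has at least $e+1$ arms. Beyond the last junction each active branch has one arm, so $e$ ends at zero.

*The map.* Attach $R$ at $z$ and identify it with $[0,\infty)$. A point of $Q$ which lies in no turned branch is mapped to its depth. Now consider a branch which is turned back at depth $y$. Its points of depth $x\in(y,2y]$ are mapped to $2y-x\in R$. Its parts of depth greater than $2y$ are attached at $z$ and are mapped identically, as is everything outside $Q$. This is a folding onto $\mathcal N_0\cup R$, where $\mathcal N_0$ is a tree with $g(k-1)$ arms. Points of $\mathcal N_0$ other than $z$ have one preimage.

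*The load on $R$.* Let $x>0$ be different from the depths of the junctions. Suppose that there are $c$ active branches at depth $x$, with $g+e$ arms in total. Then $x\in R$ has $c$ preimages of depth $x$. Every other preimage lies in a branch which is turned back at some depth $y>x$, and it has depth $2y-x$. Such a branch has at most as many points of a given depth as it has arms. The branches turned back after $x$ have $e$ arms in total. So $x$ has at most $c+e$ preimages. By our rule,

$$c\,(e+1)\le g+e\le(g-e)(e+1),$$

where the second inequality is equivalent to $e(g-2-e)\ge0$. Hence $c+e\le g$.

*Induction.* If $k=2$, map each point of $\mathcal N_0$ to its distance from $z$ on a second half-line. Since $\mathcal N_0$ has $g$ arms, every point has at most $g$ preimages. The two half-lines form a line.

Let $k\ge3$. Then $\mathcal N_0$ has a junction, and only $z$ can have degree one in $\mathcal N_0$. If it does, we move the segment between $z$ and the nearest junction from $\mathcal N_0$ to $R$. Now $\mathcal N_0$ is a network. We fold it onto a network with $k-1$ arms by induction, and attach $R$ at the image of its starting point. □

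### 3.1 Comparison with the SRFLP

**Theorem 4.** *Let $\mathcal N$ be a network with $m\ge3$ arms. Every instance satisfies*

$$v^{SR}\le\frac{\lceil m^2/2\rceil}{m}\,v(\mathcal N).$$

*For no such network can the factor be decreased, even if all lengths are equal to one.*

*Proof.* For even $m$ we combine Propositions 1 and 3 with $k=2$ and $g=m/2$.

Let $m=2g+1$. Delete an arm $A$, chosen uniformly at random. The remaining network has $2g$ arms, and we fold it onto a line by Proposition 3. Then we map $A$ isometrically onto the half-line to the left or to the right of the image of its starting point, each with probability $1/2$.

We ignore finitely many points and condition on $A$. A point of $A$ has load at most $g+1$. The image of any other point is covered by $A$ with probability $1/2$, so its expected load is at most $g+\frac12$. A fixed point lies in $A$ with probability at most $1/m$. Therefore

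$$\mathbb E\,L_f(p)\le g+\frac12+\frac1{2m}=\frac{m^2+1}{2m},$$

and Proposition 1 gives the inequality. Tightness follows from Proposition 2 with $k=2$. □

So every X-shaped or H-shaped network has the worst-case ratio 2. The positions of the junctions have no influence on it.

### 3.2 Comparison with networks with more than two arms

The next construction removes up to half of the arms.

**Proposition 5.** *Let $m\ge3$ and $1\le b\le m/2$. Every network with $m$ arms has a random folding onto a network with $m-b$ arms such that $\mathbb E\,L_f(p)\le1+2b/m$ for all but finitely many $p$.*

*Proof.* Draw the tree in the plane and number its arms cyclically. Every edge then splits the arms into two cyclic intervals. Choose $t$ uniformly modulo $m$ and mark the $b$ pairs of arms

$$\{t+1,t+2\},\ \dots,\ \{t+2b-1,t+2b\}.$$

Let $J$ be the set of edges with an odd number of marked arms on each side. An edge in $J$ separates a marked pair. Each edge separates only two pairs of cyclically consecutive arms, and each of them is a marked pair with probability $b/m$. So an edge belongs to $J$ with probability at most $2b/m$.

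Every junction is incident with an even number of edges of $J$, and the arms in $J$ are exactly the marked ones. Hence $J$ decomposes into $b$ edge-disjoint lines, which we treat one after another.

The current network has at least $m-b+1\ge3$ arms, so the current line contains a junction $z$. Identify the two points of this line at distance $x$ from $z$, for every $x>0$. The degree of $z$ decreases by one and remains at least two. So we obtain a network with one arm less. Each of the other lines meets the folded line in at most one point, and thus they remain edge-disjoint lines.

In the end, apart from finitely many points, the load is two on $J$ and one elsewhere. □

**Theorem 6.** *Let $2\le k<m$ and $m=qk+b$ with $0\le b<k$. Let $\sigma(m,k)$ be the supremum of $v_k/v_m$ over all instances. Then*

$$\rho(m,k)\le\sigma(m,k)\le\min\Big\{q+1,\ q+\frac{2qb}{m}\Big\}\le\frac{12}{11}\,\rho(m,k).$$

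*If $k=2$, $k\mid m$ or $m\le2k$, then $\sigma(m,k)=\rho(m,k)$.*

*Proof.* The first inequality follows from Proposition 2. Propositions 1, 3 and 5 give

$$v_k\le(q+1)\,v_{(q+1)k}\le(q+1)\,v_m,\qquad v_k\le q\,v_{qk}\le q\Big(1+\frac{2b}{m}\Big)v_m.$$

The second bound equals $\rho(m,k)\,v_m$ if $b=0$ or $q=1$. This covers the cases $k\mid m$ and $m\le2k$. The case $k=2$ is Theorem 4.

Finally, let $x:=b(q+1)/m$. Then $\rho(m,k)=q+x$, and the upper bound is $q+\min\{1,\,2qx/(q+1)\}$. Their quotient is largest at $x=(q+1)/(2q)$, where it equals $1+(q-1)/(2q^2+q+1)$. This is at most $12/11$, because $(q-2)(q-3)\ge0$ for every integer $q$. □

## 4 The T-Row Facility Layout Problem

In the TRFLP, row 2 can start directly opposite the center of a long department. If the path is narrow, this gives a second kind of saving. The next theorem shows that the two kinds do not add up in the worst case.

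**Theorem 7.**

*a) If $w^T>0$ and all lengths are at most $\ell_{\max}$, then*

$$v^{SR}\le\max\Big\{\frac53,\ \frac{\ell_{\max}}{2w^T}\Big\}\,v^T.$$

*b) If $w^T\ge0$ and all lengths are equal to $\ell$, then*

$$v^{SR}\le\max\Big\{\frac53,\ \frac{2\ell}{\ell+2w^T}\Big\}\,v^T.$$

*Both factors are best possible for every choice of the parameters. For $w^T=0$ and arbitrary lengths the ratio is unbounded.*

*Proof.* By [4, Proposition 2], some optimal T-row layout has the center of a department $s$ at $p_M$ in row 1. The other departments lie on three arms, which start at the left end of $s$, at the right end of $s$ and at the border of row 2. We may close all spaces on these arms, since this increases no distance.

Let $x_i$ be the distance of the center of $i$ from the start of its arm. By (1),

$$d_{si}=\begin{cases}\ell_s/2+x_i,& r_i=1,\\ w^T+x_i,& r_i=2.\end{cases}$$

If $i$ and $j$ lie on different arms, then $d_{ij}=d_{is}+d_{sj}$. Let $\gamma$ be the claimed factor. We construct a random single-row layout whose distances $\bar d$ satisfy $\mathbb E\,\bar d_{ij}\le\gamma d_{ij}$ for all pairs.

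a) Join the three arms at their starting points, and regard $s$ as a department of length zero at the junction. Map a uniformly chosen arm onto the negative half-line and the other two onto the positive half-line. The expected load is $\frac13\cdot1+\frac23\cdot2=\frac53$. Take the folded layout and restore the length of $s$.

Departments from the same arm lie on the same side of $s$. For them Proposition 1 gives $\mathbb E\,\bar d_{ij}\le\frac53d_{ij}$. It also gives

$$\mathbb E\,\bar d_{si}\le\frac{\ell_s}{2}+\frac53x_i\le\gamma\,d_{si},$$

where we use $\ell_s/2\le\gamma w^T$ if $r_i=2$. For departments from different arms the claim follows from $\bar d_{ij}\le\bar d_{is}+\bar d_{sj}$.

b) Place a uniformly chosen arm to the left of $s$, keeping its order away from $s$. To the right of $s$, take departments alternately from the other two arms, starting with row 2 if it is one of them. When one arm is exhausted, continue with the other.

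Consider two neighbors in row 1 or two neighbors in row 2. Their old distance is $\ell$. Their new distance is $\ell$ if their arm was chosen, and at most $2\ell$ otherwise. So it is at most $\frac53\ell$ in expectation. The first department of row 2 is always next to $s$, so its distance from $s$ changes from $w^T+\ell/2$ to $\ell$. Every distance in the T-row layout is a sum of distances of these two types. The triangle inequality gives the claim.

It remains to prove tightness. Scale $\mathcal I(3,N)$ so that all lengths are $\ell$, with $\ell=\ell_{\max}$ in a). By (5) we have $v^{SR}\ge\frac52\ell N^2$. Placing $0$ at $p_M$ and one chain on each arm gives $v^T\le\frac32\ell N(N+1)+w^TN$. So no factor below $5/3$ is valid.

Next, take two departments with $w_{12}=1$. Then $v^{SR}=(\ell_1+\ell_2)/2$ and $v^T\le w^T+\ell_2/2$. The choice $\ell_1=\ell_{\max}$ and $\ell_2\to0$ gives the second term in a), and it gives an unbounded ratio for $w^T=0$. The choice $\ell_1=\ell_2=\ell$ gives the second term in b). □

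Thus a saving of more than 40 %, such as the 40.8 % found in [4], is possible only if $w^T<0.3\,\ell_{\max}$. With equal lengths it requires $w^T<0.1\,\ell$, and the saving never exceeds 50 %.

## 5 The Multi-Bay Facility Layout Problem

To pass from $m$ to $k$ bays we merge the rows in groups of sizes $q$ and $q+1$. All rows should be equally likely to join a large group. In view of (2), neighboring rows must also remain close. The following construction meets both requirements.

**Proposition 8.** *Let $2\le k<m$. There is a random map $\varphi\colon[m]\to[k]$ with*

$$\mathbb E\,|\varphi^{-1}(\varphi(a))|=\rho(m,k),\qquad a\in[m], \tag{6}$$

$$\mathbb E\,|\varphi(a)-\varphi(a+1)|\le\rho(m,k),\qquad a\in[m-1]. \tag{7}$$

*Proof.* Write $m=qk+b$ with $0\le b<k$. Arrange the rows on the cycle $1,3,5,\dots,6,4,2$, on which neighbors differ by at most two. Partition the cycle into $b$ paths with $q+1$ vertices and $k-b$ paths with $q$ vertices, and rotate this partition uniformly at random. Number the resulting groups by increasing smallest element. Let $\varphi(a)$ be the number of the group containing $a$. Each row lies in a large group with probability $b(q+1)/m$, which gives (6).

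Suppose that $a$ and $a+1$ lie in different groups. Call these groups $G$ and $G'$, where $\min G<\min G'$, and let $c$ be the element of $\{a,a+1\}$ in $G$.

Let $H$ be a group with $\min G<\min H<\min G'$. Then $H$ contains neither $a$ nor $a+1$, and $\min H<a$. The steps of the path $H$ have size at most two, so it cannot pass over both $a$ and $a+1$. Hence all elements of $H$ lie strictly between $\min G$ and $a$.

For the same reason, $G$ contains at least one of any two consecutive integers in $[\min G,c]$. It also contains both ends of this interval. So at most $|G|-1\le q$ integers of the interval lie outside $G$. Every group has at least $q$ elements, and thus there is at most one group $H$. It follows that $|\varphi(a)-\varphi(a+1)|\le2$, which proves (7) for $q\ge2$.

If $q=1$, then $H$ can exist only if $G=\{a-2,a\}$ and $H=\{a-1\}$. A given edge of the cycle forms a group with probability $b/m$. So the left-hand side of (7) is at most $1+b/m\le\rho(m,k)$. □

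**Theorem 9.** *Let $2\le k<m$ and $w^B\ge0$. If both problems have the path width $w^B$, then every instance satisfies*

$$v^B_k\le\rho(m,k)\,v^B_m.$$

*Moreover, $v^{SR}\le\rho(m,2)\,v_m^B$. For no $w^B$ can these factors be decreased, even if all lengths are equal to one.*

*Proof.* Take an optimal layout with $m$ rows. By (2), its distances are

$$d_{ij}=\delta_{ij}+|r_i-r_j|\,w^B,$$

where $\delta_{ij}$ is the distance in the star obtained by identifying the left ends of the rows. Draw $\varphi$ as in Proposition 8, and fold arm $a$ of this star isometrically onto arm $\varphi(a)$ of a star with $k$ arms. By (6) and Proposition 1, the folded layout has distances $\delta'_{ij}$ with $\mathbb E\,\delta'_{ij}\le\rho(m,k)\,\delta_{ij}$.

Read as a layout with $k$ bays, it has the distances $\delta'_{ij}+|\varphi(r_i)-\varphi(r_j)|\,w^B$. By (7) and the triangle inequality,

$$\mathbb E\,|\varphi(r_i)-\varphi(r_j)|\le\rho(m,k)\,|r_i-r_j|.$$

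Adding the two estimates proves the first inequality. The second follows from Theorem 4. Tightness follows from Proposition 2, since $v^B_k\ge v_k$ and $v^{SR}=v_2$. □

In particular, a further row added to $k\ge2$ rows saves at most the fraction $2/(k+3)$ of the optimal value, and this is tight.

**Corollary 10.** *Let $\gamma$ be the applicable factor of Theorem 7 for the TRFLP, and let $\gamma=\rho(m,2)$ for the MBFLP with $m\ge3$ rows. A lower bound for the SRFLP, divided by $\gamma$, is a lower bound for the respective problem. An $\alpha$-approximate single-row layout is $\gamma\alpha$-approximate for it. For equal lengths, the TRFLP and the MBFLP with fixed $m$ have $O(\sqrt{\log n}\log\log n)$-approximations in randomized polynomial time.*

*Proof.* A single-row layout is feasible for both problems with the same objective value, so the first two claims follow from Theorems 7 and 9. For the last claim we use [3, 8] and note that $\gamma\le2$ in Theorem 7b). □

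## 6 Conclusion and Future Work

We determined how much can be gained by branching the path of a row layout. Compared with a single row, three bays save at most 40 %. The same holds for a T whose path width is at least three tenths of the largest department length. For the MBFLP the worst-case ratio between $k$ and $m$ rows, $2\le k<m$, is $\rho(m,k)$ for every path width. For a single row against a tree network with uncovered junctions, the ratio depends only on the number of arms. Apart from the effect of a narrow path in the TRFLP, one family of instances with equal lengths shows that all these bounds are tight.

We did not settle whether $\sigma(m,k)=\rho(m,k)$ holds for arbitrary tree networks in all cases. The first open case is $m=7$ and $k=3$, where Theorem 6 gives $17/7\le\sigma(7,3)\le18/7$. It would also be interesting to treat networks with loops and rows of limited length.
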